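\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Goff}{G^{\mathrm{off}}_{g_0}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\one}{\mathbf{1}}

\title{Multimodal Learning with Noisy Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
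\maketitle

\begin{abstract}
One modality of an object seldom determines another. Lu's generalization bound for multimodal learning charges the full reconstruction error of the connection between modalities, so noise can make it vacuous however much data is available. In the same setting, we replace this charge by the variation of the prediction that the observed modality cannot explain, plus a defect that vanishes when the noise is centered and independent of the input. The noise law is unknown and need not have a density. We also reduce the cost of learning the connection to the squared-error rate of least squares, although the predictors are only Lipschitz. For a $d$-dimensional class and $M$ unlabeled pairs, the cost falls from $\sqrt{d/M}$ to $d/M+1/\sqrt M$, which is optimal. Finally, we give instances on which our algorithm is within $O(M^{-1/2})$ of the Bayes risk, while every unimodal learner, and every student distilled from the exact teacher, is $\Omega(M^{-1/4})$ away.
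\end{abstract}

\section{Introduction}

Philosophers have long separated what belongs to a thing from what merely happens to accompany it. Aristotle thought that only the former could be studied:

\begin{quote}
\emph{``That there is no science of the accidental is obvious; for all science is either of that which is always or of that which is for the most part.'' -- Metaphysics, Book VI}
\end{quote}

Every modality carries accidents of its own. A caption does not fix the lighting of a photograph, and a transcript does not fix the voice of the speaker. These details cannot be recovered from the other modality. Their distribution, however, can be learned, and it matters for prediction.

The theory of Lu \cite{lu} treats such details as error. It studies a learner that trains on two modalities $x,y$ and sees only $x$ at test time. For each of $T$ tasks, the learner fits an $L$-Lipschitz predictor $\hat f_t\in\cF$ to $n$ labeled examples. It fits a shared connection $\hat g\in\cG$ from $x$ to $y$ using $M=mT$ unlabeled pairs, and predicts $\hat f_t(x,\hat g(x))$. The main result \cite[Theorem 4]{lu} bounds the excess risk over the best multimodal predictors, with probability $1-\delta$, by
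\begin{equation}\label{old}
\frac{\sqrt{2\pi}}{nT}\sum_{t=1}^T G(\cF(\hat X_t,\hat Y_t))
+\frac{2\sqrt{2\pi}L}{M}G(\cG(X'))+L\,\cR(\cG,S')
+(8L+4)\sqrt{\frac{\log(8/\delta)}{2nT}} .
\end{equation}
Here $G$ is the Gaussian average, and $(\hat X_t,\hat Y_t)$ are the labeled inputs with $y$ replaced by $\hat g(x)$. The approximate realizability $\cR(\cG,S')$ is the smallest average of $\|g(x)-y\|$ on the unlabeled sample $S'$, whose inputs are $X'$. This term does not decay with the sample size, and \cite{lu} regards it as a fundamental limit of the model.

We improve both of the terms in \eqref{old} that involve $\cG$, without adding an assumption. Apart from the cost of the labeled stage, our bound (Theorem \ref{main}) has the form
\[
\Delta+O\Big(L\,\cD+L\,\frac{G^{\mathrm{off}}}{M}+L\sqrt{\frac{\log(2/\delta)}{M}}\Big).
\]
The term $\Delta$ is the distance from $\hat f_t(x,y)$ to the nearest function of $x$. It does not involve $\cG$, its coefficient is one, and it can be smaller than $L\cR$ by an unbounded factor. The defect $\cD$ is zero if $y=g(x)+\xi$ with $g\in\cG$ and $\xi$ centered and independent of the input, whatever the law of $\xi$. The offset Gaussian average $G^{\mathrm{off}}$ never exceeds $G(\cG(X'))$. It is $O(d)$ for a $d$-dimensional class, where $G(\cG(X'))$ is typically of order $\sqrt{dM}$.

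Under noise, such a connection can in general be estimated only to accuracy $\sqrt{d/M}$. Our bound charges the \emph{square} of this error, with no smoothness of either the predictor or the noise. The algorithm adds observed residuals to a candidate connection and predicts an approximate median of the resulting values of $\hat f_t$. Exact medians depend on the candidate too unstably for a contraction argument. The main step of the proof shows that approximate medians can be chosen to depend on it in a Lipschitz way.

Section \ref{sec:set} fixes the setting and gives an example. Section \ref{sec:main} presents the algorithm, the upper bound and a matching lower bound. Section \ref{sec:sep} separates the algorithm from unimodal learning and distillation, and Section \ref{sec:lim} discusses limitations. The proofs are in the appendix.

\subsection{Related Works}

\textbf{Theory of Multimodal Learning}: Huang et al.\ \cite{huang} compared subsets of modalities through the quality of a latent representation, and \cite{zhou} gives guarantees for pairwise metric learning. Computational separations in Lu's model appear in \cite{lu2,karchmer}. To our knowledge, \eqref{old} remains the best published general bound in that model. Ge et al.\ \cite{ge} analyze unsupervised pretraining by maximum likelihood, which allows for noise. Their unlabeled term is $\tilde O(\sqrt{\mathcal C/M})$, where $\mathcal C$ is a bracketing entropy of the class of densities. This entropy is infinite when the noise law is unrestricted.

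\textbf{Privileged Information and Distillation}: a modality seen only in training is privileged information in the sense of \cite{vapnik}. The usual way to exploit it is to let a teacher label the unlabeled pairs and to fit a student on $x$ alone \cite{lopez}. Xia and Wainwright \cite{xia} bound the error of this method by the complexity of the student class and the error of the teacher. Our last step is also a distillation, but our students are built from the observed values of $y$. Theorem \ref{sep} shows that no student class fixed in advance attains our rate from the teacher's labels.

\textbf{Prediction with Residuals}: adding fitted residuals to a regression estimate is Duan's smearing method \cite{duan}. The closest guarantees we know are those of Kannan, Bayraksan and Luedtke \cite{kannan} for Lipschitz decision problems, which are first order in the regression error. Second-order effects are familiar from the estimation of residual distributions \cite{akritas} and from orthogonal statistical learning \cite{foster}. They rest there on a smooth noise density or a smooth risk, and we have neither.

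\textbf{Techniques}: we borrow offset complexities from Liang, Rakhlin and Sridharan \cite{liang}. Scoring a regression function by the dependence between its residuals and the input goes back at least to \cite{brown,mooij}, and scoring it against its worst rival is in the spirit of tournaments \cite{lugosi}. Our selection formula is the one used in McShane's extension theorem \cite{mcshane}. Lipschitz extension from typical data sets has also been used to stabilize medians in differential privacy \cite{tzamos}. What we add is Lemma \ref{key}, which derives the required stability from tests of independence.

\section{Setting}\label{sec:set}

We work in the model of \cite{lu}. An observation is a triple $(x,y,z)$, with $x\in\cX\subset\R^q$, $y$ in the Euclidean unit ball of $\R^k$, and $z\in\R$. There are $T$ tasks with laws $\mu_1,\dots,\mu_T$. The labeled sample $S$ has $n$ triples from each task, and the unlabeled sample $S'$ has $m$ pairs $(x,y)$ from each task. All draws are independent. We take $m$ even and put $M=mT$. The class $\cG$ consists of maps from $\cX$ to the unit ball of $\R^k$.

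\begin{assumption}\label{as}
Each $f\in\cF$ maps $\cX\times\R^k$ to $\R$ and is $L$-Lipschitz in $y$. The loss $\ell(a,z)$ lies in $[0,1]$ and is $1$-Lipschitz in $a$.
\end{assumption}

This is the assumption of \cite{lu} without Lipschitz continuity in $x$. As there, we assume that minima are attained and leave measurability aside. A reader who prefers may take the classes countable and use approximate minimizers. The excess risk of unimodal predictors $h=(h_1,\dots,h_T)$ is
\[
\cE(h)=\frac1T\sum_{t=1}^T\Big(\E_{\mu_t}\ell(h_t(x),z)-\min_{f\in\cF}\E_{\mu_t}\ell(f(x,y),z)\Big).
\]
Write $u=(t,x)$ for what is visible at test time. Let $P$ be the law of $(u,y)$ when $t$ is uniform and $(x,y)$ follows $\mu_t$. We split the reconstruction error into two notions.

\begin{definition}[Unexplained variation]
For predictors $f=(f_1,\dots,f_T)$, let
\[
\Delta(f)=\E_{u}\ \min_{a\in\R}\ \E\big[\,|f_t(x,y)-a|\ \big|\ u\,\big].
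\]
\end{definition}

\begin{definition}[Residual defect]
For $g\in\cG$, let $\nu^g_u$ be the law of $y-g(x)$ given $u$. With $u,u'$ drawn independently from $P$, and $W_1$ the Wasserstein distance, let
\[
\cD(g)=\E_u\big\|\E[y\mid u]-g(x)\big\|^2+\E_{u,u'}W_1(\nu^g_u,\nu^g_{u'}).
\]
\end{definition}

Take $a=f_t(x,g(x))$ in the first definition, and compare each $\nu^g_u$ with the point mass at zero in the second. This gives
\begin{equation}\label{dominate}
\Delta(f)\le L\,\E_P\|g(x)-y\|,\qquad \cD(g)\le 4\,\E_P\|g(x)-y\| .
\end{equation}
There is also a bound on $\Delta$ that involves neither hypothesis class. If the law of $y$ given $u$ always satisfies a Poincar\'e inequality with constant $\sigma^2$, then $\Delta(f)\le L\sigma$.

\begin{definition}[Gaussian averages]
Let $X=(x_1,\dots,x_N)$, and let $\gamma_1,\dots,\gamma_N$ be independent standard Gaussian vectors in $\R^k$. Put $G(\cG(X))=\E\sup_{g\in\cG}\sum_j\langle\gamma_j,g(x_j)\rangle$, and likewise for the scalar class $\cF$. The offset Gaussian average at $g_0\in\cG$ is
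\[
\Goff(X)=\E\sup_{g\in\cG,\ \lambda\in[0,1]}\ \sum_{j=1}^N\Big(\lambda\langle\gamma_j,g(x_j)-g_0(x_j)\rangle-\lambda^2\|g(x_j)-g_0(x_j)\|^2\Big).
\]
\end{definition}

Dropping the quadratic term gives $\Goff(X)\le G(\cG(X))$. Completing the square gives $\Goff(X)\le d/4$ if $\cG$ lies in a linear space of dimension $d$. It gives $\Goff(X)\le\log(2|\cG|)$ for a finite class, since $\E e^{Z^2/4}=\sqrt2$ for a standard Gaussian $Z$. We write $\|g\|_X^2=\frac1N\sum_j\|g(x_j)\|^2$. When a sample of pairs appears in place of $X$, we mean its inputs $x_j$.

\subsection{A Motivating Example}

Let $y=g_0(x)+\xi$, where $\|g_0(x)\|\le1/2$ and $\xi$ is independent noise, uniform on the sphere of radius $1/2$ in $\R^k$, $k\ge2$. By symmetry, every function $g$ has $\E\|g(x)-y\|\ge1/2$. An argument through reconstruction therefore cannot give a bound below $L/2$, however the connection is learned. On the other hand, the Poincar\'e inequality on the sphere gives
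\[
\Delta(f)\le \frac{L}{2\sqrt{k-1}}\qquad\text{for all $L$-Lipschitz $f$.}
\]
The composed predictor really can lose this much. If $\cG=\{0\}$, $g_0=0$ and $z=f(x,y)=\|y\|$, then the label is always $1/2$ and $\Delta=0$, but the composed predictor outputs $0$.

The obvious repair is to estimate $g_0$ by least squares, add the observed residuals, and take the median of the resulting values of $f$. The following informal calculation shows why this is not enough. Let $k=1$ and $f(x,y)=y$, and let $g_0$ be constant on each of $d$ equally likely cells. Let $\xi$ equal $-1/2,0,1/2$ with probabilities $1/4,1/2,1/4$. A prediction at distance $s\le1/2$ from $g_0(x)$ has absolute loss $s/2$ above the optimum. The repair predicts the cell means up to a common shift, so it loses order $\sqrt{d/M}$. To do better for all $f$ and all noise laws, we let $f$ take part in choosing the connection.

\section{The Case of Multitask Learning with a Noisy Connection}\label{sec:main}

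As in \cite{lu}, let $\hat f_t\in\cF$ minimize the empirical loss on the labeled sample of task $t$. Normalize by setting
\[
f(u,y)=\big(\hat f_t(x,y)-\hat f_t(x,0)\big)/L .
\]
Split $S'$ into halves $A$ and $B$, each with $m/2$ pairs from every task, and let $N=M/2$. Write $A=(u_j,y_j)_{j\le N}$ with $u_j=(t_j,x_j)$. The rest of the algorithm has four steps and no tuning parameter.

\textbf{Step 1: scenarios.} For a candidate $g\in\cG$ and a query $u=(t,x)$, move each residual of $A$ to $x$:
\[
F_j^g(u)=f\big(u,\ g(x)+y_j-g(x_j)\big),\qquad \phi_u^g(a)=\frac1N\sum_{j=1}^N|a-F_j^g(u)| .
\]

\textbf{Step 2: scores.} Test whether the residuals of $g$ behave differently where $g$ disagrees with a rival $g'$. The first test concerns their mean:
\[
Q_A(g)=\sup_{g'\in\cG}\Big\{\frac4N\sum_{j=1}^N\langle y_j-g(x_j),\,g'(x_j)-g(x_j)\rangle-\|g'-g\|_A^2\Big\}.
\]
Define $Q_B$ in the same way on $B$. For the second test, put $s_j=\|g(x_j)-g'(x_j)\|$, and let $p(\tau)$ be the fraction of indices with $s_j\le\tau$. Set
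\begin{align*}
c_u^{g,g'}(\tau,v)&=\frac1N\sum_{j=1}^N\big(\one[s_j\le\tau]-p(\tau)\big)\,\one[F_j^g(u)<v],\\
\dep_u(g,g')&=\sup\Big\{\Big|\int_\alpha^\beta c_u^{g,g'}(\tau,v+\kappa\tau)\,d\tau\Big|:\ 0\le\alpha\le\beta,\ v\in\R,\ \kappa\in\{\pm1,\pm2\}\Big\}.
\end{align*}
The score of $g$ at $u$ is
\[
\varepsilon_u(g)=Q_A(g)+\sup_{g'\in\cG}\big\{\dep_u(g,g')-\|g-g'\|_A^2\big\}.
\]
Both summands are nonnegative, as one sees by taking $g'=g$.

\textbf{Step 3: selection.} Allow each candidate a tolerance proportional to its score:
\[
I_u(g)=\big\{a\in\R:\ \phi_u^g(a)\le\min\phi_u^g+16\,\varepsilon_u(g)\big\}.
\]
This is a nonempty compact interval. With the pseudometric $\rho_u(g,g')=\|g(x)-g'(x)\|+4\|g-g'\|_A$, define
\begin{equation}\label{select}
h_g(u)=\sup_{g'\in\cG}\big\{\min I_u(g')-\rho_u(g,g')\big\}.
\end{equation}

\textbf{Step 4: distillation.} Let $\tilde g$ minimize over $\cG$ the objective
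\begin{equation}\label{objective}
\frac1N\sum_{(u,y)\in B}|h_g(u)-f(u,y)|+Q_A(g)+Q_B(g).
\end{equation}
Output $\hat h_t(x)=\hat f_t(x,0)+L\,h_{\tilde g}(t,x)$.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds under Assumption \ref{as}. For every $g_0\in\cG$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cE(\hat h)\le \Lambda+\Delta(\hat f)+CL\left(\cD(g_0)+\frac{\Goff(A)+\Goff(B)}{M}+\sqrt{\frac{\log(2/\delta)}{M}}\right).
\]
Here $\Lambda$ is the cost of the labeled stage: if $(X_t,Y_t)$ are the labeled inputs of task $t$, then
\[
\Lambda=\frac{\sqrt{2\pi}}{nT}\sum_{t=1}^TG(\cF(X_t,Y_t))+4\sqrt{\frac{\log(2/\delta)}{2nT}} .
\]
If $\cF$ is a singleton, $\Lambda$ may be omitted.
\end{theorem}

The comparator $g_0$ may depend on the distribution, and the algorithm does not know it. Learning the noise law, an arbitrary measure in $k$ dimensions, costs only the last term, which is free of $k$.

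\begin{remark}
With high probability, Theorem \ref{main} is never worse than \eqref{old} by more than a constant factor. To see this, let $g_0$ minimize $\E_P\|g(x)-y\|$, and use \eqref{dominate} together with $\Goff(A),\Goff(B)\le G(\cG(X'))$. For the labeled term, use
\[
G(\cF(X_t,Y_t))\le G(\cF(\hat X_t,\hat Y_t))+L\sum_{i=1}^n\|\hat g(x_{ti})-y_{ti}\| .
\]
What remains is the reconstruction error of $\hat g$, under $P$ and on $S$, and the proof in \cite{lu} bounds both by the terms of \eqref{old}.

The constant factor can also be avoided. Train both algorithms on half of the labels, and keep the one that does better on the other half. By Hoeffding's inequality, the result obeys the smaller of the two bounds, with $n/2$ for $n$ and $\delta/3$ for $\delta$, plus $O(\sqrt{\log(2/\delta)/(nT)})$.
\end{remark}

When the model is well specified, the algorithm approaches the best of \emph{all} functions of $x$.

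\begin{corollary}\label{bayes}
Let $\ell(a,z)=\min\{1,|a-z|\}$, let $\cF$ be $[0,1]$-valued, and let $z=f_t^*(x,y)$ with $f_t^*\in\cF$. Suppose $y=g_0(x)+\xi$, where $g_0\in\cG$ and $\xi$ is centered and independent of $(t,x)$. If $\cG$ lies in a linear space of dimension $d$, then with probability at least $1-\delta$,
\[
\cE(\hat h)-\inf_h\cE(h)\le2\Lambda+CL\Big(\frac dM+\sqrt{\frac{\log(2/\delta)}M}\Big),
\]
where the infimum is over all measurable unimodal predictors.
\end{corollary}

\subsection{Necessity of the New Terms}

In the setting of Corollary \ref{bayes}, and for any joint law of $(x,y)$, the smallest excess risk of a unimodal predictor is exactly $\Delta(f^*)$. Neither $\Delta$ nor its coefficient can therefore be improved. This also explains the example in \cite[Section 3.1]{lu}, which shows that $L\cR$ cannot simply be deleted. There $x$ and $y$ are independent bits, and a nonconstant Boolean labeling of $y$ has $\Delta=1/2$. That example forces the term $\Delta$, which happens to equal the reconstruction error.

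The three terms that multiply $L$ are necessary as well.

\begin{theorem}\label{lower}
Let $T=k=1$, $1\le d\le M$ and $\eta\in[0,1]$. Let $\ell(a,z)=\min\{1,|a-z|\}$, and let $\cF$ consist of $f(x,y)=y/2$. There is a class $\cG$, contained in a linear space of dimension $d$, with the following property. For every learner that receives $M$ labeled triples, there is a distribution with $\min_{g\in\cG}\cD(g)\le\eta$ on which its output $h$ satisfies
\[
\E\,\cE(h)\ge\Delta(f)+c\Big(\eta+\frac dM+\frac1{\sqrt M}\Big).
\]
Here $c>0$ is an absolute constant.
\end{theorem}

Theorem \ref{main} matches this bound up to the value of $c$, using only unlabeled pairs.

\section{The Role of Residuals}\label{sec:sep}

A pseudo-label reduces the pair $(x_j,y_j)$ to the number $f(x_j,y_j)$. Our algorithm instead reuses the residual of that pair at every query. We now show that this reuse changes the attainable rate.

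\begin{theorem}\label{sep}
Let $T=1$ and $\ell(a,z)=\min\{1,|a-z|\}$, and let $1\le K\le M$ be integers with $M$ even. There exist a dimension $k\le K+\frac12\log_2M+4$, a function $f$ that is $1$-Lipschitz in $(x,y)$, and a family $\mathcal U$ of distributions with $z=f(x,y)$ and $\inf_h\cE(h)=\Delta(f)$, such that the following hold for $\cF=\{f\}$ and $\cG=\{0\}$.
\begin{enumerate}
\item For every $\mu\in\mathcal U$, the algorithm of Section \ref{sec:main} with $M$ unlabeled pairs has
\[
\E\,\cE(\hat h)\le\Delta(f)+O(M^{-1/2}).
\]
\item For every learner that knows $f$ and $\mathcal U$ and receives $M$ examples $(x,z)$, there is $\mu\in\mathcal U$ with
\[
\E\,\cE(h)\ge\Delta(f)+\frac1{64}\Big(\frac KM\Big)^{1/4}.
\]
\end{enumerate}
\end{theorem}

With $K=1$, the rates $M^{-1/2}$ and $M^{-1/4}$ are separated in logarithmic dimension. With $K=M$, the unimodal learner stays a constant above the Bayes risk.

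\begin{remark}
The separation in \cite[Theorem 7]{lu} uses the predictor $\sin(1/y)$. That predictor is not Lipschitz, so \eqref{old} does not apply to it. Theorem \ref{sep} satisfies the assumptions of the upper bound, and its first part is a special case of Theorem \ref{main}. Moreover, $x$ and $y$ are independent in the construction. A second modality can thus help even when the first says nothing about it.
\end{remark}

\subsection{Comparison with Distillation}

Suppose a distillation method \cite{lopez,xia} is given the exact teacher $f$ of Theorem \ref{sep}. Its pseudo-labeled sample then consists of $M$ examples $(x,z)$. The lower bound applies to it for every student class fixed in advance and every training procedure. It also applies to the two-stage algorithm of \cite{lu}, whose output here is the fixed function $f(x,0)$. In terms of sample size, these methods fail to beat accuracy $\epsilon$ with order $K/\epsilon^4$ examples, while $O(1/\epsilon^2)$ unlabeled pairs suffice for our algorithm.

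\section{Limitations and Open Problems}\label{sec:lim}

\textbf{Richer noise}: the defect $\cD$ vanishes for additive noise whose law is shared across inputs and tasks. Other noise is allowed, but it is charged as misspecification. We do not know whether the second-order rate survives when the scale of the noise must also be learned.

\textbf{Other losses}: Theorem \ref{main} holds for every loss in Assumption \ref{as}. However, we identify $\Delta$ with the exact Bayes gap only for the absolute loss and labels $z=f^*_t(x,y)$. In other cases the true gap may be smaller.

\textbf{Computation and constants}: the algorithm involves nested optimization over $\cG$, and we claim no efficient implementation. The constant $C$ in our proof is large, and the best coefficient of $\cD$ is open.

\textbf{Optimality for each class}: Theorem \ref{lower} concerns the worst class of dimension $d$. We do not claim that the offset average is optimal for every $\cG$. We have also kept Lipschitz continuity in $y$, whose removal is posed as a problem in \cite{lu}.

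\section{Conclusion}

A unimodal predictor can inherit the accuracy of a multimodal one even when the missing modality cannot be reconstructed. It is enough that the connection leaves centered residuals whose law hardly depends on the input. The learner then pays for the variation of the prediction that the input cannot explain, and the error in the connection enters only at second order. This strengthens the main theorem of \cite{lu} under its own assumptions, and the resulting rate is optimal for finite-dimensional classes in the worst case.

\newpage
\appendix

\section{Proof of Theorem \ref{main}}

Throughout, $C$ denotes an absolute constant that may change from line to line, and the $\sigma_j$ are independent Rademacher signs. Until the last subsection we condition on $S$. Then $f$ is a fixed function, $1$-Lipschitz in $y$, with $f(u,0)=0$. Fix $g_0\in\cG$, and put
\[
\ell_g(u,y)=|h_g(u)-f(u,y)|,\qquad \Gamma=\frac{\Goff(A)+\Goff(B)}N+\sqrt{\frac{\log(2/\delta)}N}.
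\]
We write $P\psi$ for the mean of $\psi$ under $P$, and $P_B\psi$ for its average over $B$. The unlabeled stage is summarized by the following statement.

\begin{proposition}\label{prop}
With probability at least $1-\delta/2$ over $S'$,
\[
P\ell_{\tilde g}\le\Delta(\hat f)/L+C\big(\cD(g_0)+\Gamma\big).
\]
\end{proposition}

We first show that $g\mapsto h_g$ is Lipschitz, then that $h_{g_0}$ is nearly optimal, and then that Step 4 competes with $h_{g_0}$.

\subsection{A Lipschitz selection of approximate medians}

This subsection is deterministic. Use $g'$ as the rival in $Q_A(g)$ and $g$ as the rival in $Q_A(g')$. The two inner-product terms add up to $4\|g-g'\|_A^2$, so
\begin{equation}\label{curv}
Q_A(g)+Q_A(g')\ge2\|g-g'\|_A^2 .
\end{equation}
The same holds on $B$. By the definition of the scores, it follows that
\begin{equation}\label{depsum}
\dep_u(g,g')+\dep_u(g',g)\le\varepsilon_u(g)+\varepsilon_u(g').
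\end{equation}

\begin{lemma}\label{key}
For all $u$ and all $g,g'\in\cG$, the intervals $I_u(g)$ and $I_u(g')$ contain points at distance at most $\rho_u(g,g')$. Consequently,
\[
h_g(u)\in I_u(g)\qquad\text{and}\qquad |h_g(u)-h_{g'}(u)|\le\rho_u(g,g').
\]
\end{lemma}

\begin{proof}
Assume without loss of generality that $\varepsilon_u(g)\ge\varepsilon_u(g')$. Write $F_j=F_j^g(u)$ and $F_j'=F_j^{g'}(u)$. Let $s=\|g(x)-g'(x)\|$, and let $s_j$ and $p$ be as in Step 2. Then
\[
|F_j-F_j'|\le s+s_j .
\]
Let $\Phi(v)$ and $\Phi'(v)$ be the fractions of indices with $F_j<v$ and with $F'_j<v$. Let $a$ and $a'$ be medians of the two lists, so that $a\in I_u(g)$ and $a'\in I_u(g')$. Put $\tau_0=2\|g-g'\|_A$, so that $\rho_u(g,g')=s+2\tau_0$.

If $|a-a'|\le s+2\tau_0$, the first claim holds. Otherwise we may assume $a'-a>s+2\tau_0$. Indeed, replacing $f$ by $-f$ reflects the intervals and leaves $\dep_u$ unchanged, because the set of slopes $\kappa$ is symmetric and ties occur for only finitely many $\tau$. Put $v_0=a'-s$ and $\tau_1=(v_0-a)/2>\tau_0$.

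If $s_j\le\tau$ and $F_j<v_0-2\tau$, then $F'_j<a'-\tau$. Counting the indices with $s_j\le\tau$ on both sides gives
\[
p(\tau)\Phi(v_0-2\tau)+c_u^{g,g'}(\tau,v_0-2\tau)\ \le\ p(\tau)\Phi'(a'-\tau)+c_u^{g',g}(\tau,a'-\tau).
\]
Let $\tau\in(\tau_0,\tau_1)$. Since $a'$ is a median, $\Phi'(a'-\tau)\le1/2$. Since $v_0-2\tau>a$, we have $\Phi(v_0-2\tau)\ge1/2$. By Markov's inequality, $p(\tau)\ge1/2$. Hence
\[
\frac12\Big(\Phi(v_0-2\tau)-\frac12\Big)\le c_u^{g',g}(\tau,a'-\tau)-c_u^{g,g'}(\tau,v_0-2\tau).
\]
Integrate over $(\tau_0,\tau_1)$. By \eqref{depsum}, the integral of the right side is at most $2\varepsilon_u(g)$. The derivative of $\phi_u^g$ is $2\Phi-1$ almost everywhere, so the integral of the left side is
\[
\frac14\int_a^{v_0-2\tau_0}\Big(\Phi(v)-\frac12\Big)dv=\frac18\big(\phi_u^g(v_0-2\tau_0)-\phi_u^g(a)\big).
\]
Thus $v_0-2\tau_0\in I_u(g)$. This point is at distance $s+2\tau_0$ from $a'\in I_u(g')$, which proves the first claim.

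The first claim gives $\min I_u(g')-\rho_u(g,g')\le\max I_u(g)$ for all $g,g'$. So $h_g(u)\le\max I_u(g)$. Taking $g'=g$ in \eqref{select} gives $h_g(u)\ge\min I_u(g)$. Finally, $g\mapsto h_g(u)$ is a supremum of functions that are $1$-Lipschitz for $\rho_u$, so it is $1$-Lipschitz too.
\end{proof}

\subsection{A comparison inequality}

We use the Sudakov--Fernique inequality in the following form \cite{chatterjee}. If two Gaussian processes satisfy $\E Z_\theta=\E Z'_\theta$ and $\E(Z_\theta-Z_{\theta'})^2\le\E(Z'_\theta-Z'_{\theta'})^2$ for all $\theta,\theta'$, then $\E\sup_\theta Z_\theta\le\E\sup_\theta Z'_\theta$. The processes need not be centered.

\begin{lemma}\label{compare}
Let $X,\tilde X\in\cX^N$ and $\mathcal W\subset[-7,7]^3$. Suppose that $\psi:\cG\times\mathcal W\to\R^N$ satisfies
\[
N^{-1/2}\|\psi(g,w)-\psi(g',w')\|\le5\big(\|g-g'\|_X+\|g-g'\|_{\tilde X}+\|w-w'\|\big).
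\]
Then
\[
\E_\sigma\sup_{g,w}\Big\{\frac1N\sum_j\sigma_j\psi_j(g,w)-\frac{\|g-g_0\|_X^2+\|g-g_0\|_{\tilde X}^2}8\Big\}
\le C\Big(\frac{\Goff(X)+\Goff(\tilde X)}N+\frac1{\sqrt N}\Big).
\]
\end{lemma}

\begin{proof}
Multiply by $N$, and write $e=g-g_0$. By Jensen's inequality, replacing each $\sigma_j$ by $\sqrt{\pi/2}$ times a standard Gaussian does not decrease the expectation. Since $\frac\pi2\cdot25\cdot3\le11^2$, the Sudakov--Fernique inequality lets us replace the resulting centered process by
\[
11\Big(\sum_j\langle\gamma_j,e(x_j)\rangle+\sum_j\langle\tilde\gamma_j,e(\tilde x_j)\rangle+\sqrt N\langle\gamma_0,w\rangle\Big),
\]
where all the vectors $\gamma_j,\tilde\gamma_j,\gamma_0$ are independent standard Gaussians. Split the supremum into three. With $\lambda=1/88$,
\[
11\langle\gamma_j,e(x_j)\rangle-\tfrac18\|e(x_j)\|^2=968\big(\lambda\langle\gamma_j,e(x_j)\rangle-\lambda^2\|e(x_j)\|^2\big).
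\]
So the first two parts contribute at most $968(\Goff(X)+\Goff(\tilde X))$. The third contributes at most $231\sqrt N$.
\end{proof}

We combine the lemma with symmetrization. For independent $Z_j$ and a deterministic penalty $r$, the usual ghost-sample argument gives
\begin{equation}\label{sym}
\E\sup_\theta\Big\{\frac1N\sum_j\big(\psi_{j,\theta}(Z_j)-\E\psi_{j,\theta}(Z_j)\big)-r(\theta)\Big\}
\le2\,\E\sup_\theta\Big\{\frac1N\sum_j\sigma_j\psi_{j,\theta}(Z_j)-\frac{r(\theta)}2\Big\}.
\end{equation}

\subsection{The comparator has a small score}

Let $\phi_u(a)=\E[\,|a-f(u,y)|\mid u]$ be the true conditional risk, and let $\omega_u=\sup_a|\phi_u^{g_0}(a)-\phi_u(a)|$. In $\E_u$, the query $u$ is a fresh draw from $P$.

\begin{lemma}\label{score}
With probability at least $1-\delta/4$,
\[
\E_u[\varepsilon_u(g_0)+\omega_u]+Q_A(g_0)+Q_B(g_0)\le C\big(\cD(g_0)+\Gamma\big).
\]
\end{lemma}

\begin{proof}
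Write $\nu_u=\nu_u^{g_0}$ and $b(u)=\E[y\mid u]-g_0(x)$. Condition on all the inputs of $S'$, so that $\Gamma$ is fixed and the $y_j$ are independent.

\emph{The mean test.} For $e=g'-g_0$, we have $4\langle b(u_j),e(x_j)\rangle\le8\|b(u_j)\|^2+\frac12\|e(x_j)\|^2$. Therefore
\[
Q_A(g_0)\le\frac8N\sum_j\|b(u_j)\|^2+\sup_{g'}\Big\{\frac4N\sum_j\langle y_j-\E y_j,e(x_j)\rangle-\frac12\|e\|_A^2\Big\}.
\]
Apply \eqref{sym}, and then Lemma \ref{compare} with $X=\tilde X=A$ and $\psi_j=4\langle y_j,e(x_j)\rangle$. This gives
\begin{equation}\label{Qbound}
\E\,Q_A(g_0)\le\frac8N\sum_j\|b(u_j)\|^2+C\Gamma .
\end{equation}
The same bound holds on $B$.

\emph{A coupling.} Fix $u$, and write $F_j=F_j^{g_0}(u)$. The residual $y_j-g_0(x_j)$ has law $\nu_{u_j}$. Independently for each $j$, couple it optimally with a vector $\tilde\xi_j$ of law $\nu_u$, and put $\tilde F_j=f(u,g_0(x)+\tilde\xi_j)$. The $\tilde F_j$ are independent copies of $f(u,y)$ given $u$. They lie in $[-1,1]$, and
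\[
\frac1N\sum_j\E|F_j-\tilde F_j|\le \zeta_u:=\frac1N\sum_jW_1(\nu_u,\nu_{u_j}).
\]
On the line, $W_1$ is the $L_1$ distance between distribution functions. An empirical distribution function has standard deviation at most $1/(2\sqrt N)$ at each point. So the empirical law of the $\tilde F_j$ is within $1/\sqrt N$ of their true law in expected $W_1$ distance. As $|a-\cdot|$ is $1$-Lipschitz,
\begin{equation}\label{omegabound}
\E\,\omega_u\le\zeta_u+1/\sqrt N .
\end{equation}

\emph{The dependence test.} Fix $\kappa$. The integral in $\dep_u(g_0,g')$ equals $\frac1N\sum_j\psi_j(F_j)$, where
\[
\psi_j(F)=\int_\alpha^\beta\big(\one[s_j\le\tau]-p(\tau)\big)\,\one[F<v+\kappa\tau]\,d\tau,\qquad s_j=\|g_0(x_j)-g'(x_j)\|.
\]
The integrand vanishes for $\tau\ge2$, so we may restrict to $\alpha,\beta\in[0,2]$. Since $|F_j|\le3$, the sum vanishes for $|v|>7$. Hence we may restrict $w=(\alpha,\beta,v)$ to a subset of $[-7,7]^3$. The functions $\psi_j$ have three properties.
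\begin{enumerate}
\item Since $|\kappa|\ge1$, $\psi_j(F)$ is $1$-Lipschitz in each of $F,v,\alpha,\beta$.
\item Replacing $g'$ by $g''$ changes $\psi_j(F)$ by at most $\|g'(x_j)-g''(x_j)\|+\|g'-g''\|_A$. This follows from $\int|\one[s\le\tau]-\one[s'\le\tau]|\,d\tau=|s-s'|$.
\item For each fixed $F$, we have $\sum_j\psi_j(F)=0$.
\end{enumerate}
By the first property, replacing the $F_j$ by the $\tilde F_j$ changes all the integrals by at most $\frac1N\sum_j|F_j-\tilde F_j|$. The $\tilde F_j$ have a common law, so the third property gives $\sum_j\E\psi_j(\tilde F_j)=0$. We can therefore apply \eqref{sym}. By the first two properties, Lemma \ref{compare} then applies with $X=\tilde X=A$. For either sign, we obtain
\[
\E\sup_{g',w}\Big\{\pm\frac1N\sum_j\psi_j(\tilde F_j)-\|g'-g_0\|_A^2\Big\}\le C\Gamma .
\]
There are eight choices of sign and slope. Each supremum is nonnegative, so their maximum is at most their sum. Thus
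\begin{equation}\label{depbound}
\E\sup_{g'}\big\{\dep_u(g_0,g')-\|g'-g_0\|_A^2\big\}\le\zeta_u+C\Gamma .
\end{equation}

\emph{Concentration.} Let $D(u')=\|b(u')\|^2+\E_uW_1(\nu_u,\nu_{u'})$. This function takes values in $[0,8]$ and has mean $\cD(g_0)$ under $P$. Let $V$ be the left side of the inequality in the lemma. Averaging \eqref{omegabound} and \eqref{depbound} over $u$, and using \eqref{Qbound}, gives
\[
\E[V\mid\text{inputs}]\le\frac CM\sum_{(u',y')\in S'}D(u')+C\Gamma .
\]
Changing one $y_j$ changes $Q_A(g_0)$ or $Q_B(g_0)$ by at most $16/N$. It changes each of $\dep_u(g_0,g')$ and $\omega_u$ by at most $2/N$. By McDiarmid's inequality, $V\le\E[V\mid\text{inputs}]+C\Gamma$ with conditional probability at least $1-\delta/8$. The inputs are independent, and the average of their laws is the law of $u$ under $P$. By Hoeffding's inequality, the average of $D$ over $S'$ is at most $\cD(g_0)+C\Gamma$ with probability at least $1-\delta/8$.
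\end{proof}

\subsection{Proof of Proposition \ref{prop}}

By Lemma \ref{key}, $h_{g_0}(u)\in I_u(g_0)$. Hence $\phi_u(h_{g_0}(u))\le\min\phi_u+2\omega_u+16\varepsilon_u(g_0)$. Since $\E_u\min\phi_u=\Delta(\hat f)/L$,
\begin{equation}\label{comparator}
P\ell_{g_0}\le\Delta(\hat f)/L+16\,\E_u[\varepsilon_u(g_0)+\omega_u].
\end{equation}
As $\tilde g$ minimizes \eqref{objective}, applying \eqref{curv} on both halves gives
\[
P_B(\ell_{\tilde g}-\ell_{g_0})\le2Q_A(g_0)+2Q_B(g_0)-2\|\tilde g-g_0\|_A^2-2\|\tilde g-g_0\|_B^2 .
\]
Consequently,
\begin{equation}\label{basic}
P\ell_{\tilde g}\le P\ell_{g_0}+2Q_A(g_0)+2Q_B(g_0)+U,
\end{equation}
where, with $e=g-g_0$,
\[
U=\sup_g\big\{(P-P_B)(\ell_g-\ell_{g_0})-2\|e\|_A^2-2\|e\|_B^2\big\}.
\]

Condition on $A$, which fixes all the functions $h_g$. Let $\chi_g(u,y)=\ell_g(u,y)-\ell_{g_0}(u,y)+\|e(x)\|^2$. Then
\[
U=\sup_g\big\{(P-P_B)\chi_g-(P+P_B)\|e\|^2-2\|e\|_A^2\big\}.
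\]
Let $B'$ be an independent copy of $B$. Each task contributes equally to $B'$, so $P=\E P_{B'}$. By Jensen's inequality, replacing $P$ by $P_{B'}$ does not decrease $\E U$. The penalty $(P_{B'}+P_B)\|e\|^2$ is unchanged when corresponding points of $B$ and $B'$ are swapped. Swapping at random and splitting the supremum in two gives $\E U\le2\E R$, where, writing $B=(Z_i)_{i\le N}$,
\[
R=\E_\sigma\sup_g\Big\{\frac1N\sum_i\sigma_i\chi_g(Z_i)-\|e\|_B^2-\|e\|_A^2\Big\}.
\]
By Lemma \ref{key} and $\|e(x)\|\le2$,
\[
|\chi_g(u,y)-\chi_{g'}(u,y)|\le5\|g(x)-g'(x)\|+4\|g-g'\|_A,\qquad |\chi_g|\le14 .
\]
Lemma \ref{compare} with $X=B$ and $\tilde X=A$ therefore gives $R\le C\Gamma$. Changing one point of $B$ changes $U-2R$ by at most $C/N$. By McDiarmid's inequality, with probability at least $1-\delta/4$,
\[
U\le2R+C\sqrt{\log(2/\delta)/N}\le C\Gamma .
\]
Combining this with \eqref{comparator}, \eqref{basic} and Lemma \ref{score} proves the proposition. \qed

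\subsection{The labeled stage}

Let $f_t^*$ minimize the multimodal risk of task $t$ over $\cF$. Let $Z$ be the supremum, over $f_1,\dots,f_T\in\cF$, of the task-averaged population mean of
\[
\ell(f_t(x,y),z)-\ell(f_t^*(x,y),z)
\]
minus its average over $S$. Since $\hat f$ is an empirical minimizer, its multimodal excess risk is at most $Z$. Put
\[
\hat R=\frac1{nT}\sum_t\E_\sigma\sup_{f\in\cF}\sum_{i=1}^n\sigma_i\,\ell(f(x_{ti},y_{ti}),z_{ti}).
\]
Symmetrization gives $\E(Z-2\hat R)\le0$, and one example changes $Z-2\hat R$ by at most $4/(nT)$. Scalar contraction and the comparison of signs with Gaussians give $2\hat R\le\frac{\sqrt{2\pi}}{nT}\sum_tG(\cF(X_t,Y_t))$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{labeled}
\frac1T\sum_t\E_{\mu_t}\big[\ell(\hat f_t(x,y),z)-\ell(f_t^*(x,y),z)\big]\le\Lambda .
\end{equation}
The left side is zero if $\cF$ is a singleton. Finally, Assumption \ref{as} gives
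\[
\ell(\hat h_t(x),z)\le\ell(\hat f_t(x,y),z)+L\,\ell_{\tilde g}(u,y).
\]
Take expectations, and apply \eqref{labeled} and Proposition \ref{prop}. This proves Theorem \ref{main}. \qed

\section{Proof of Corollary \ref{bayes}}

\begin{proof}
Clipping a prediction to $[0,1]$ does not increase its loss, and on $[0,1]$ the loss is $|a-z|$. The best multimodal risk is zero, so $\inf_h\cE(h)=\Delta(f^*)$. By the triangle inequality,
\[
\Delta(\hat f)\le\Delta(f^*)+\E_P|\hat f_t(x,y)-f_t^*(x,y)| .
\]
The last term is the left side of \eqref{labeled}. It is thus at most $\Lambda$ on the event used to prove Theorem \ref{main}. It remains to substitute $\cD(g_0)=0$ and $\Goff\le d/4$.
\end{proof}

\section{Proof of Theorem \ref{lower}}

\begin{proof}
Let $\cX$ consist of $d+2M$ points, numbered $1,\dots,d+2M$. Let $\cG$ be the class of all maps to $[-1,1]$ that vanish on the last $2M$ points. Take $z=y/2$. By clipping, we may assume that the learner predicts $h(x)=a(x)/2$ with $a(x)\in[-1,1]$. Then $\cE(h)-\Delta(f)$ is half the regret
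\[
\E|a(x)-y|-\inf_{a^*}\E|a^*(x)-y| .
\]

We use the two-point method and Assouad's averaging \cite[Chapter 2]{tsybakov}. Suppose that $r_+,r_-\ge0$ satisfy $r_++r_-\ge2\theta$. For any statistic $a$ and any laws $\mathbb P_\pm$,
\begin{equation}\label{twopoint}
\tfrac12\big(\E_+r_+(a)+\E_-r_-(a)\big)\ge\theta\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).
\end{equation}
Also $\mathrm{TV}\le H$, where $H^2=\int(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-})^2$ is subadditive over independent observations. In each case below, the signs $\sigma$ are drawn uniformly at random.

\textbf{Case 1: the defect.} Let $x$ be uniform on the last $2M$ points, and let $y=\eta\sigma_x/3$. Then $\cD(0)\le\eta^2/9+2\eta/3\le\eta$. At least half of these points are unseen, and their signs are independent of the sample. The average regret is at least $\eta/6$.

\textbf{Case 2: the noise law.} Let $x=1$, and let $y\in\{\pm1\}$ have mean $\sigma\beta$, where $\beta=1/(4\sqrt M)$. Any $g$ with $g(1)=\sigma\beta$ has $\cD(g)=0$. The regret of $a$ is $\beta(1-\sigma a)$. The two laws of the sample satisfy $H^2\le2M\beta^2\le1/4$. By \eqref{twopoint}, the average regret is at least $\beta/2$.

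\textbf{Case 3: the connection.} Let $x$ be uniform on the first $d$ points, and let $y=\gamma\sigma_x+\xi$, where $\gamma=\frac1{4\pi}\sqrt{d/M}$. The noise $\xi$ is independent of $x$, with density $\varphi(s)=2\cos^2(\pi s)$ on $[-1/2,1/2]$. Again the defect is zero.

The regret at $x$ is $r(a-\gamma\sigma_x)$, where $r(s)=\E|s-\xi|-\E|\xi|$. This function is even and convex, and $r''=2\varphi\ge2$ on $[-1/4,1/4]$. Hence
\[
r(a-\gamma)+r(a+\gamma)\ge2r(\gamma)\ge2\gamma^2 .
\]
The function $\sqrt\varphi$ is absolutely continuous on $\R$, and its derivative has $L_2$ norm $\pi$. Flipping one sign therefore changes the law of the sample by $H^2\le(M/d)(2\pi\gamma)^2=1/4$. Apply \eqref{twopoint} to each sign with the others fixed, and average over $x$. The average regret is at least $\gamma^2/2=d/(32\pi^2M)$.

In each case, some choice of signs attains the average. The largest of the three bounds is at least a third of their sum.
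\end{proof}

\section{Proof of Theorem \ref{sep}}

\begin{proof}
Let $r$ be a power of two with $4\sqrt{M/K}\le r<8\sqrt{M/K}$. Let $H$ be an $r\times r$ Hadamard matrix, so that $H_{ij}=\pm1$ and $HH^\top=rI$. Put $q=K+\log_2r$ and $k=q+1$.

By comparing volumes, the unit ball of $\R^q$ contains $2^q=r2^K$ points at mutual distance at least $1/2$. Index them as $w_{j,c}$, with $j\in[r]$ and $c\in\{\pm1\}^K$. Choose any $Kr$ of them as inputs $x_{l,i}$, with $l\in[K]$ and $i\in[r]$. Put $y_{j,c}=\frac12(w_{j,c},1)\in\R^k$, and define
\[
f(x_{l,i},\ \pm y_{j,c})=\tfrac18H_{ij}\,c_l .
\]
Distinct points of this finite domain are at distance at least $1/4$. So $f$ is $1$-Lipschitz on it, and $f$ extends to a $1$-Lipschitz function on $\R^{q+k}$ \cite{mcshane}.

The family $\mathcal U$ is indexed by matrices $\theta\in\{\pm1\}^{K\times r}$. Under $\mu_\theta$, the input $x$ is uniform on the points $x_{l,i}$. Independently, $y=\pm y_{j,c}$, where the sign and $j$ are uniform and $c$ is the $j$th column of $\theta$. The label is $z=f(x,y)$.

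\emph{Upper bound.} The vector $y$ is centered and independent of $x$, so $\cD(0)=0$. The offset average of $\cG=\{0\}$ is zero, and $\cF$ is a singleton. Integrating the tail bound of Theorem \ref{main} proves the first claim.

\emph{Lower bound.} Given $x=x_{l,i}$, the variable $8z$ is a sign with mean
\[
\beta_{l,i}=\frac1r\sum_jH_{ij}\theta_{lj}.
\]
By orthogonality, $\E_x\beta^2=1/r$ for every $\theta$. By clipping, we may assume that the learner predicts $h(x_{l,i})=a_{l,i}/8$ with $|a_{l,i}|\le1$. Its risk is then $(1-\E_x[a\beta])/8$. The minimum of this expression is $\Delta(f)=(1-\E_x|\beta|)/8$, and so
\begin{equation}\label{gap}
\cE(h)-\Delta(f)=\tfrac18\big(\E_x|\beta|-\E_x[a\beta]\big).
\end{equation}

Draw $\theta$ uniformly. The Khintchine inequality $\E|\sum_{j\le r}\sigma_j|\ge\sqrt{r/2}$ \cite{szarek} gives $\E\,\E_x|\beta|\ge1/\sqrt{2r}$.

A sign with mean $\beta$ has relative entropy at most $\beta^2$ with respect to a fair sign. Comparing the sample with one whose labels are fair, and using data processing, bounds the mutual information by $I(\theta;a)\le M/r$.

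For fixed $a$, write $a_l$ and $\theta_l$ for the rows of $a$ and $\theta$. Then
\[
\E_x[a\beta]=\frac1{Kr^2}\sum_{l=1}^K\langle H^\top a_l,\theta_l\rangle .
\]
Since $\|H^\top a_l\|^2\le r^2$, this is a centered sub-Gaussian function of $\theta$ with variance proxy $v=1/(Kr^2)$. We now use the mutual information bound of \cite[Lemma 1]{xu}: if $\psi(a,\theta)$ is centered and sub-Gaussian with variance proxy $v$ for every fixed $a$, then $\E\psi(a,\theta)\le\sqrt{2v\,I(\theta;a)}$ for every random $a$. It gives
\[
\E\,\E_x[a\beta]\le\sqrt{\frac{2M}{Kr^3}}\le\frac1{2\sqrt{2r}} .
\]
By \eqref{gap}, the average over $\theta$ of $\E\,\cE(h)-\Delta(f)$ is at least
\[
\frac1{16\sqrt{2r}}\ge\frac1{64}\Big(\frac KM\Big)^{1/4}.
\]
Some $\theta$ attains this average, which proves the second claim.
\end{proof}

\end{document}
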